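\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\op}[1]{\| #1 \|_{2\to 2}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{On Walsh polynomials and the extreme singular values of random
matrices with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the quantitative Bai--Yin Theorem of Mendelson and
Paouris, and of their more general theorem on sample covariance matrices of
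unconditional random vectors. A matrix with random signs, acting on Walsh
polynomials of low degree, is the sum of a part that raises the degree and a
part that lowers it. One application of the Cauchy--Schwarz inequality shows
that the first part is nearly $\sqrt N$ times an isometry, and that the norm of
the second is at most about $\sqrt n$. This controls both ends of the spectrum,
and both theorems follow in a stronger form.
\end{abstract}

\section{Introduction} \label{sec:intro}
The purpose of this note is to prove, by elementary means, a non-asymptotic
counterpart of the following classical result \cite{BY}. We write $s_{\min}$
and $s_{\max}$ for the extreme singular values of a matrix.

\begin{Theorem} \label{thm:BY}
Let $A$ be the upper left $N\times n$ corner of an infinite array of i.i.d.\
random variables with mean zero, variance one and a finite fourth moment. If
$n\to\infty$ and $n/N\to\beta\in(0,1)$, then almost surely
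$$
s_{\min}(A)/\sqrt N\to 1-\sqrt\beta \qquad\mbox{and}\qquad
s_{\max}(A)/\sqrt N\to 1+\sqrt\beta .
$$
\end{Theorem}

Mendelson and Paouris \cite{MP} showed that for symmetric entries with more
than four moments, bounds of the form $1\pm c_1\sqrt\beta$ hold in a fixed
dimension, with probability at least $1-c_2/(\beta n^{c_3})$. We shall prove
their theorem with $c_1$ arbitrarily close to $1$.

\medskip
\noindent{\bf Quantitative Bai--Yin Theorem.} Let $q>4$, $L>0$ and
$0<\eta\le1$. Let $N\ge n\ge 1$, put $\beta=n/N$, and let $A$ be an $N\times n$
matrix whose entries are independent copies of a symmetric random variable
$\xi$ with $\E\xi^2=1$ and $\E|\xi|^q\le L$. Then
$$
1-(1+\eta)\sqrt\beta\le \frac{s_{\min}(A)}{\sqrt N}\le
\frac{s_{\max}(A)}{\sqrt N}\le 1+(1+\eta)\sqrt\beta
$$
with probability at least $1-c/(\beta n^{q/4-1})$, where $c=c(q,L,\eta)$.
\medskip

In \cite{MP} the i.i.d.\ case is deduced from a theorem on matrices with
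independent rows. Let $X=(x_1,\dots,x_n)$ be a random vector, let
$X_1,\dots,X_N$ be independent copies of it, and let $\Gamma$ be the matrix
with rows $X_i/\sqrt N$. Put $\Sigma=\E(X\otimes X)$ and
$\Sigma_N=\Gamma^T\Gamma$, so that
$$
\op{\Sigma_N-\Sigma}=\sup_{t\in B_2^n}
\Big|\frac1N\sum_{i=1}^N\inr{X_i,t}^2-\E\inr{X,t}^2\Big| .
$$

\begin{Assumption} \label{ass:main}
The vector $X$ is unconditional, that is, its law is invariant under changes of
signs of the coordinates. Moreover, for some $p>2$, $q\ge2$ and
$\kappa_1,\kappa_2>0$,
$$
\|X\|_{\ell_p^n}\le\kappa_1n^{1/p}\ \mbox{ a.s.},\qquad
\sup_{t\in S^{n-1}}\|\inr{X,t}\|_{L_q}\le\kappa_2 .
$$
\end{Assumption}

The main theorem of \cite{MP}, Theorem A there, is the following.

\begin{Theorem} \label{thm:MP}
Let Assumption \ref{ass:main} hold, let $\delta<\frac12-\frac1{2(p-1)}$ and let
$n\le N\le\exp(c_0n^\delta)$. With probability at least $1-\exp(-c_1n^\delta)$,
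$$
\op{\Sigma_N-\Sigma}\le c_2\cdot
\begin{cases}
(n/N)^{1/2} & \mbox{if } q>4,\\
(n/N)^{1-2/q}\log(eN/n) & \mbox{if } 2<q\le4 \mbox{ and } p>(1-2/q)^{-1}.
\end{cases}
$$
The constants depend only on $p,q,\delta,\kappa_1$ and $\kappa_2$.
\end{Theorem}

(The logarithm is printed in \cite{MP} as $\log(N/n)$, which vanishes at $N=n$.
We have written the one used in the proof there; the two are equivalent for
$N\ge2n$.) We shall prove a stronger statement.

\medskip
\noindent{\bf Theorem A.} Let Assumption \ref{ass:main} hold and set
$K^2=\max\{\kappa_2^2,\,4p\kappa_1^2/(p-2)\}$. For every $N\ge n$, with
probability at least $1-\exp(-n^{1-2/p})$,
$$
\op{\Sigma_N-\Sigma}\le 25K^2\sqrt{n/N}.
$$
If $X$ is isotropic, then on the same event every singular value of $\Gamma$
is within $25K^2\sqrt{n/N}$ of $1$.
\medskip

This contains both cases of Theorem \ref{thm:MP}, because
$\frac12-\frac1{2(p-1)}=\frac{p-2}{2p-2}<1-\frac2p$, and because
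$(n/N)^{1/2}\le(n/N)^{1-2/q}$ when $q\le4$. No upper bound on $N$ is needed, and
two moments suffice.

Let us recall how results of this kind have been proved. The argument of
\cite{MP} is a generic chaining scheme, supported by entropy estimates.
Unconditionality was later removed in \cite{MP2,GLPT}, and Tikhomirov \cite{Tik}
reached the rate $\sqrt{n/N}$ for every $q>4$. His proof combines chaining over
sparse vectors with a coloring of the sample and a sparsification lemma. Its
failure probability is $1/n$, so it does not yield Theorem \ref{thm:MP}. The
sharp edges $1\pm\sqrt\beta$ have also been obtained by rank one updates
\cite{CT} and, non-asymptotically, from a universality principle \cite{BrvH}.

The shortest route to Theorem \ref{thm:MP} that we can assemble from the
literature is to condition on the absolute values of the entries and to apply
the moment bounds of Cai, Han and Zhang \cite{CHZ}, which extend those of
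Bandeira and van Handel \cite{BvH}. Up to constants this route leads to Theorem
A as well, so our contribution is the proof rather than the estimate. In
\cite{CHZ} one expands a trace over closed walks, sorts the walks by shape and
compares each shape with its counterpart for a standard gaussian matrix. One
then invokes the known deviation bounds for both extreme singular values of that
matrix.

We also condition, but the estimate for random signs is then proved directly,
with no nets, no chaining, no enumeration of walks and no gaussian model. The
matrix acts on vectors whose coordinates are polynomials in the signs, and we
write it as $B_++B_-$, where $B_+$ raises the degree and $B_-$ lowers it. In the
i.i.d.\ case it turns out that, for $f$ of low degree, $\|B_+f\|$ is close to
$\sqrt N\|f\|$ while $\|B_-f\|$ is at most about $\sqrt n\|f\|$. The edges
$\sqrt N\pm\sqrt n$ are then the two sides of the triangle inequality.

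This is the familiar splitting into creation and annihilation operators, on
which the Fock space models of free probability are built \cite{VDN}. The work
closest to ours is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang
\cite{BKNPW}. They use the splitting, the commutation relations and the
restriction to low degrees to bound from above the norm of a self-adjoint
gaussian series. Related operator arguments appear in \cite{BKM} for the SYK
model and in \cite{Hei} for Gram matrices of sparse embeddings. The identity
behind Lemma \ref{lem:key} is a form of the discrete Skorokhod isometry (see
\cite{Pri}). What we add is the observation that for a rectangular matrix with
independent signs, the resulting estimate on $B_+$ is \emph{two-sided}. This
gives the smallest singular value and the covariance estimate at no further
cost. The argument is Euclidean, and we make no claim about the results of
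\cite{MP} on general indexing sets (Theorem B there).

Section \ref{sec:pre} collects notation and standard facts. The estimate for
random signs is proved in Section \ref{sec:decomp}, and the two theorems are
deduced from it in Section \ref{sec:proofs}.

\section{Preliminaries} \label{sec:pre}
Positive constants are denoted by $c,c_1,c_2,\dots$, and $\op{\cdot}$ is the
operator norm between Euclidean spaces. The index $i$ runs over
$\{1,\dots,N\}$, and $j,l$ run over $\{1,\dots,n\}$.

We quote only two results, both about i.i.d.\ real random variables
$Y_1,\dots,Y_m$ with mean zero. The first is Bernstein's inequality \cite{BLM}:
if $|Y_1|\le b$ and $u>0$, then
\begin{equation} \label{eq:Bernstein}
\Pr(|Y_1+\dots+Y_m|>u)\le2\exp\Big(-\frac{u^2}{2m\E Y_1^2+2bu/3}\Big).
\end{equation}
The second is the Marcinkiewicz--Zygmund inequality \cite{ChT}, in the form
\begin{equation} \label{eq:MZ}
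\E|Y_1+\dots+Y_m|^s\le c(s)\,m^{s/2}\,\E|Y_1|^s,\qquad s\ge2 .
\end{equation}

Let $(\eps_\alpha)$ be independent uniform signs, indexed by the pairs
$\alpha=(i,j)$. Let $H$ be the finite dimensional space of real functions of
these signs, with the inner product $\inr{f,g}=\E fg$ and the associated norm
$\|\cdot\|$. The Walsh functions $w_S=\prod_{\alpha\in S}\eps_\alpha$ form an
orthonormal basis of $H$. A function has degree at most $d$ if it is a linear
combination of the $w_S$ with $|S|\le d$. For $f=(f_1,\dots,f_m)\in H^m$ we put
$\|f\|^2=\|f_1\|^2+\dots+\|f_m\|^2$, and the degree of $f$ is the largest
degree of a coordinate.

The operator $\partial_\alpha$ on $H$ and its adjoint are given by
$$
\partial_\alpha w_S=\begin{cases}w_{S\setminus\{\alpha\}}&\alpha\in S,\\
0&\alpha\notin S,\end{cases}
\qquad
\partial^*_\alpha w_S=\begin{cases}0&\alpha\in S,\\
w_{S\cup\{\alpha\}}&\alpha\notin S.\end{cases}
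$$
Testing on each $w_S$ shows that multiplication by $\eps_\alpha$ is the operator
$\partial_\alpha^*+\partial_\alpha$, and that
\begin{equation} \label{eq:comm}
\partial_\alpha\partial_\alpha^*=I-\partial_\alpha^*\partial_\alpha,\qquad
\partial_\alpha\partial_{\alpha'}^*=\partial_{\alpha'}^*\partial_\alpha
\quad(\alpha\ne\alpha').
\end{equation}
Also, if $f\in H$ has degree at most $d$, then
\begin{equation} \label{eq:degree}
\sum_\alpha\|\partial_\alpha f\|^2=\sum_S|S|\inr{f,w_S}^2\le d\|f\|^2 .
\end{equation}

\section{Decomposition of a matrix with random signs} \label{sec:decomp}
Fix a real $N\times n$ matrix $(a_{ij})$ and let $B=(\eps_{ij}a_{ij})$. The
diagonal part of $B^TB$ is not random. We denote it by $\Lambda$, so that
$\Lambda_{jj}=\sum_ia_{ij}^2$.

\begin{Definition} \label{def:decomp}
The operators $B_+,B_-:H^n\to H^N$ are defined by
$$
(B_+f)_i=\sum_ja_{ij}\partial_{ij}^*f_j,\qquad
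(B_-f)_i=\sum_ja_{ij}\partial_{ij}f_j .
$$
\end{Definition}

The product of the random matrix $B$ and a random vector $f\in H^n$ is thus
$Bf=B_+f+B_-f$. This decomposition leads to the following estimate.

\begin{Theorem} \label{thm:signs}
Let $k\ge1$ be an integer, and suppose that $h>0$ and $0<r\le\sigma$ satisfy
\begin{equation} \label{eq:hyp}
2k\max_{i,j}a_{ij}^2\le h,\qquad
\max_i\sum_ja_{ij}^2\le r^2-h,\qquad
\max_j\sum_ia_{ij}^2\le\sigma^2-h .
\end{equation}
Then for every $t>1$, with probability at least $1-nt^{-2k}$,
$$
\op{B^TB-\Lambda-r^2I}\le t\,(2\sigma r+h).
$$
\end{Theorem}

The proof rests on one computation.

\begin{Lemma} \label{lem:key}
If \eqref{eq:hyp} holds and $f\in H^n$ has degree at most $2k$, then
$$
\big|\,\|B_+f\|^2-\inr{\Lambda f,f}\big|\le h\|f\|^2
\qquad\mbox{and}\qquad \|B_-f\|\le r\|f\| .
$$
\end{Lemma}

\proof
We have $\|B_+f\|^2=\sum_{i,j,l}a_{ij}a_{il}
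\inr{\partial_{ij}^*f_j,\partial_{il}^*f_l}$, and by \eqref{eq:comm},
$$
\inr{\partial_{ij}^*f_j,\partial_{il}^*f_l}=
\begin{cases}
\|f_j\|^2-\|\partial_{ij}f_j\|^2 & j=l,\\
\inr{\partial_{il}f_j,\partial_{ij}f_l} & j\ne l.
\end{cases}
$$
The terms $a_{ij}^2\|f_j\|^2$ add up to $\inr{\Lambda f,f}$. Applying the
Cauchy--Schwarz inequality to the remaining terms, and then \eqref{eq:degree},
$$
\big|\,\|B_+f\|^2-\inr{\Lambda f,f}\big|
\le\frac h{2k}\sum_{i,j,l}\|\partial_{il}f_j\|\,\|\partial_{ij}f_l\|
\le\frac h{2k}\sum_j\sum_{i,l}\|\partial_{il}f_j\|^2\le h\|f\|^2 .
$$

The adjoint of $B_-$ is given by $(B_-^*g)_j=\sum_ia_{ij}\partial_{ij}^*g_i$,
which is the formula for $B_+$ with rows and columns interchanged. Hence, by the
estimate just proved, every $g\in H^N$ of degree at most $2k$ satisfies
$$
\|B_-^*g\|^2\le\sum_i\Big(\sum_ja_{ij}^2\Big)\|g_i\|^2+h\|g\|^2\le r^2\|g\|^2 .
$$
This applies to $g=B_-f$, and gives $\|g\|^2=\inr{f,B_-^*g}\le r\|f\|\,\|g\|$.
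\endproof

\noindent{\bf Proof of Theorem \ref{thm:signs}.}
Put $M=B^TB-\Lambda-r^2I$ and $\rho=2\sigma r+h$. Let $f\in H^n$ have norm one
and degree at most $2k$, and set $y=\|B_-f\|$. By Lemma \ref{lem:key},
$y\le r$ and $\|B_+f\|\le\sigma$. Therefore
$$
\|Bf\|^2-\|B_+f\|^2=y^2+2\inr{B_+f,B_-f}
$$
lies between $y^2-2\sigma y$ and $y^2+2\sigma y$. Since $y\le r\le\sigma$, it
lies between $r^2-2\sigma r$ and $r^2+2\sigma r$. Using the lemma again,
$$
|\inr{Mf,f}|\le\big|\,\|Bf\|^2-\|B_+f\|^2-r^2\big|
+\big|\,\|B_+f\|^2-\inr{\Lambda f,f}\big|\le\rho .
$$
The bilinear form $\inr{Mf,g}$ is symmetric, so by polarization
$|\inr{Mf,g}|\le\rho\|f\|\,\|g\|$ for all $f,g\in H^n$ of degree at most $2k$.

Multiplication by $M$ raises the degree by at most two. Thus, if $f$ has degree
at most $2k-2$, we may take $g=Mf$ and obtain $\|Mf\|\le\rho\|f\|$. Applying this
$k$ times, starting from a constant coordinate vector $e_j$, gives
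$\|M^ke_j\|\le\rho^k$. Hence
$$
\E\op{M}^{2k}\le\E\,{\rm tr}\,M^{2k}=\sum_j\|M^ke_j\|^2\le n\rho^{2k},
$$
and the claim follows from Markov's inequality.
\endproof

\section{Proofs of Theorem A and of the quantitative Bai--Yin Theorem}
\label{sec:proofs}
A random matrix $(a_{ij})$ with independent unconditional rows has the same law
as $B=(\eps_{ij}a_{ij})$, where the signs are independent of $(a_{ij})$. We may
therefore work with $B$ and apply Theorem \ref{thm:signs} conditionally on
$(a_{ij})$. It remains to check \eqref{eq:hyp} and to locate $\Lambda$, and this
involves only scalar random variables.

\medskip
\noindent{\bf Proof of Theorem A.}
Let $m=n^{1-2/p}$, $\gamma=p/(p-2)$ and $k=\lceil m+\log(3n)\rceil$. Since
$\log n=\gamma\log m\le\gamma(m-1)$, we have $k\le4\gamma m$. Assumption
\ref{ass:main} gives $\E x_j^2\le\kappa_2^2$, $x_j^2\le\kappa_1^2n/m$ and, by
H\"older's inequality, $\sum_jx_j^2\le\kappa_1^2n$. After dividing $X$ by $K$ we
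may thus assume that $K=1$ and that, almost surely,
$$
\E x_j^2\le1,\qquad x_j^2\le n/k,\qquad \sum_jx_j^2\le n .
$$

Let $(a_{ij})$ be the matrix with rows $X_1,\dots,X_N$. For a fixed $j$, the
variables $a_{ij}^2-\E x_j^2$ are i.i.d., bounded by $n/k$ in absolute value,
and of variance at most $\E x_j^4\le n/k$. The matrix $\Sigma$ is diagonal,
because $X$ is unconditional. By \eqref{eq:Bernstein} with $u=2\sqrt{nN}\le2N$
and a union bound over $j$,
$$
\op{\Lambda-N\Sigma}=\max_j\Big|\sum_i(a_{ij}^2-\E x_j^2)\Big|\le2\sqrt{nN}
$$
with probability at least $1-2ne^{-k}$.

On that event $\sum_ia_{ij}^2\le3N$ for every $j$, so \eqref{eq:hyp} holds with
$h=2n$, $r^2=3n$ and $\sigma^2=5N$. Here $2\sigma r+h\le10\sqrt{nN}$. By Theorem
\ref{thm:signs} with $t=2$, with conditional probability at least $1-n4^{-k}$,
$$
\op{B^TB-N\Sigma}\le20\sqrt{nN}+3n+2\sqrt{nN}\le25\sqrt{nN}.
$$
The total failure probability is at most $3ne^{-k}\le e^{-m}$, and $B^TB/N$ has
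the law of $\Sigma_N$. The assertion on singular values follows because
$|s-1|\le|s^2-1|$ for $s\ge0$.
\endproof

\noindent{\bf Proof of the quantitative Bai--Yin Theorem.}
Write $A=(a_{ij})$, and set $\theta=\eta^2/30$ and
$k=\lceil(q/\theta)\log(2n)\rceil$. The constants below depend only on $q$, $L$
and $\eta$. Consider the event on which, for all $i$ and $j$,
\begin{equation} \label{eq:event}
a_{ij}^2\le\frac{\theta n}{2k},\qquad
\Big|\sum_la_{il}^2-n\Big|\le\theta n,\qquad
|\Lambda_{jj}-N|\le\theta\sqrt{nN}.
\end{equation}
By Markov's inequality, some entry violates the first condition with probability
at most $NnL(2k/(\theta n))^{q/2}\le c_1Nn^{-q/4}$, since $q>4$ and $k$ is
logarithmic in $n$. By Markov's inequality and \eqref{eq:MZ}, applied to copies
of $\xi^2-1$ with $s=q/2$, a given row or column violates its condition with
probability at most $c_2n^{-q/4}$. So \eqref{eq:event} fails with probability at
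most $c_3Nn^{-q/4}$.

On the event \eqref{eq:event}, condition \eqref{eq:hyp} holds with $h=\theta n$,
$r^2=(1+2\theta)n$ and $\sigma^2=(1+2\theta)N$. Apply Theorem \ref{thm:signs}
with $t=1+\theta$. Outside an event of conditional probability at most
$nt^{-2k}\le ne^{-\theta k}\le n^{1-q}$,
$$
\op{B^TB-(N+n)I}\le(1+\theta)(2+5\theta)\sqrt{nN}+\theta\sqrt{nN}+2\theta n
\le(2+15\theta)\sqrt{nN}.
$$
Put $z=\sqrt\beta$. We have shown that with probability at least
$1-cNn^{-q/4}=1-c/(\beta n^{q/4-1})$, every singular value $s$ of $A/\sqrt N$
satisfies
$$
(1-z)^2-\eta^2z/2\le s^2\le(1+z)^2+\eta^2z/2 .
$$
The right hand side is at most $(1+z+\eta z)^2$, which proves the upper bound.
The lower bound is trivial unless $(1+\eta)z<1$. In that case $1-z$ exceeds both
$\eta z$ and $\eta/2$, so
$$
(1-z)^2-(1-z-\eta z)^2=\eta z\big(2(1-z)-\eta z\big)\ge\eta z(1-z)\ge\eta^2z/2,
$$
and therefore $s\ge1-(1+\eta)z$.
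\endproof

\end{document}
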